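# Reconstructing Nearly Alternating Strings from Random Traces: A Phase Transition at Deletion Rate $(\log n)^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of an $n$-bit string is obtained by deleting each bit independently with probability $q$. For arbitrary strings, polynomially many traces are known to suffice when $q\le n^{-\epsilon}$, and known not to suffice when $q^3\log n\to\infty$. We locate the threshold, up to a constant factor, for a class of strings that contains the hard instances behind this lower bound. These *tame* strings alternate except at doubled letters. The doubled letters are at least $\log^2n$ apart, and their spacing may grow at any speed but may not drop abruptly.

For known $q\le c(\log n)^{-1/3}$, we reconstruct every tame string in polynomial time from $O((n\log n)^{3/2})$ traces. This is optimal up to logarithmic factors when $q\ge1/\log n$. The complexity of the class therefore jumps from $n^{3/2+o(1)}$ to superpolynomial at $q=\Theta((\log n)^{-1/3})$. The main tool is a self-correcting alignment that works even when no single doubled letter can be recognized in a trace. The threshold for arbitrary strings remains open.

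## 1 Introduction

Let $x\in\{0,1\}^n$ be unknown. We receive independent *traces* of $x$, each formed by deleting every bit with probability $q$ and closing up the rest. Batu, Kannan, Khanna and McGregor [3] asked at which rates $q$ a small number of traces can be aligned well enough to recover $x$. Their Bitwise Majority Alignment handles random strings at $q=O(1/\log n)$, and a variant handles all strings at $q\le n^{-1/2-\epsilon}$.

The range in which polynomially many traces suffice for all strings was extended to $q\le n^{-1/3-\epsilon}$ by Chen, De, Lee, Servedio and Sinha [6], and recently to $q\le n^{-\epsilon}$ [12, 13]. At larger rates the known bounds are quasipolynomial [4, 12]. For $q=1/\mathrm{polylog}\,n$, the bound of [12] is $\exp((\log n)^{3+o(1)})$. In the other direction, [11] proves that $n^{\Omega(\log(q^3\log n))}$ traces are necessary when $q^3\log n\to\infty$. This leaves the whole range between $n^{-\epsilon}$ and $(\log n)^{-1/3}$ undecided.

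The superlinear lower bounds of Holden and Lyons [8], Chase [5] and [11] all come from the string $0101\cdots$ with widely spaced *defects*, that is, doubled letters. Such strings are hard to align because every isolated deletion also creates a doubled letter. If the defects are $G$ apart, each one is accompanied by about $qG$ false ones.

Existing alignment methods need landmarks that can be recognized individually. For random strings these are distinctive substrings [3, 9]. The closest work to ours is by Aamand, Liu and Narayanan [1]. They reconstruct strings whose ones are separated by $C\log^8n$ zeros, at a small constant rate, and they use the fact that deletions never create a one. We follow their general plan of aligning to a known prefix and then averaging, in a setting where almost all apparent landmarks are false.

### 1.1 Our Techniques and Results

Tame strings are defined in Section 2, with a constant parameter $\kappa$. The basic example is a string whose gaps between defects are at least $\log^2n$ and in which no gap is shorter than a fixed fraction of an earlier one. Slowly decreasing gaps are also allowed, as are occasional very long gaps among many short ones.

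**Theorem 1.1.** *Fix $\kappa\ge1$ and put $c=10^{-9}\kappa^{-2}$. Let $n$ be sufficiently large, and let $q\le c(\log n)^{-1/3}$ be known. A polynomial-time algorithm reconstructs every $\kappa$-tame string of length $n$ from $O((n\log n)^{3/2})$ traces, with probability at least $1-1/n$. If the algorithm is also told that no alternating substring is longer than $g$, then $O(g^3\log n)$ traces suffice.*

**Theorem 1.2.** *Fix $\kappa\ge8$. Reconstructing every $\kappa$-tame string with probability $2/3$ requires*

1. *$\Omega(q^4n^{3/2}/\log^2n)$ traces if $1/\log n\le q\le1/2$;*
2. *$n^{\Omega(\log(q^3\log n))}$ traces if $q^3\log n\to\infty$.*

Theorem 1.1 is the new result. Part 1 of Theorem 1.2 is Chase's bound [5], made uniform in $q$. Part 2 is the construction of [11], for which we only check tameness.

Together the theorems show that $q^3\log n$ is the right parameter for these strings. The strings of [11] have $g=n^{o(1)}$. So the same strings that need superpolynomially many traces above the threshold need only $n^{o(1)}$ below it. Any superpolynomial lower bound at smaller rates must use strings that are not tame.

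Here is an informal account of the exponent 3. A single deletion from an alternating string leaves a visible mark, so only adjacent pairs of deletions go unnoticed. After $L$ bits our position is therefore uncertain by only $b\approx q\sqrt L$. If we look within distance $b$ of each of the $L/G$ expected defects, we see about $qbL/G$ false ones. The true defects stand out collectively once $L/G$ exceeds $\sqrt{qbL/G}$, which happens at resolution $b\approx q^3G$. To lose count of the defects, an alignment must drift through $G/b\approx q^{-3}$ cells of this width, and each cell costs a constant factor in probability.

Our algorithm realizes this bound by maximizing a score over coarse paths. Searching over paths for a weak signal is familiar from radar tracking [2], and coarse-graining of paths is standard for directed polymers [10].

We do not settle the problem for all strings. An abrupt change from long gaps to short ones can make our alignment lose count, and we do not treat other periodic backgrounds. We also leave open the case where $q^3\log n$ is a large constant.

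## 2 Preliminaries

Write $\lambda=\log n$, with natural logarithms. All estimates assume that $n$ is large in terms of $\kappa$. Arithmetic operations and biased coin tosses have unit cost.

**Definition 2.1. (Defect)** *A position $d\ge2$ is a* defect *if $x_d=x_{d-1}$. Let $d_1<\dots<d_s$ be the defects, and put $d_0=0$ and $d_{s+1}=\infty$. The* gaps *are the intervals $[d_j,d_{j+1}]$. The last gap has infinite length.*

**Definition 2.2. (Tame string)** *Define* windows *$W_t=(z_t,z_{t+1}]$ and* scales *$G_t$, starting from $z_0=0$ and $G_0=\lambda^2$. The window $W_t$ has length $\ell_t=G_t^2\lambda^{-1/3}$. It is* dense *if it contains at least $\ell_t/(\kappa G_t)$ defects, and* sparse *otherwise. Put*

$$G_{t+1}=\begin{cases}\max(G_t/2,\lambda^2)&\text{if $W_t$ is dense,}\\ 2G_t&\text{if $W_t$ is sparse.}\end{cases}$$

*The string is $\kappa$-*tame *if, for every $t$, each gap that meets $W_t$ has length at least $G_t$.*

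The scale measures how uncertain our position will be. Note that $G_t$ and $W_t$ are determined by the defects up to $z_t$.

**Lemma 2.1.** *If $z_t<n$, then $G_t\le2\sqrt n\,\lambda^{1/6}$. If also no alternating substring is longer than $g$, then $G_t\le\max(\lambda^2,4g+4)$. Moreover, for fixed $\beta\ge1$, either of the following conditions makes $x$ $4\beta$-tame.*

*(A) All gaps have length at least $\lambda^2$. Any gap that begins at most $a^2$ positions after the end of a gap of length $a$ has length at least $a/\beta$.*

*(B) For some $G\ge\lambda^2$, all gaps have length at least $G$, and every interval of length $G^2/\lambda$ inside $[0,d_s]$ contains at least $G/(\beta\lambda)$ defects.*

*Proof.* Suppose $G_t>\lambda^2$, and let $W_{t'}$ be the last sparse window before $W_t$. Then $G_t\le2G_{t'}$, and $W_{t'},\dots,W_t$ have total length at most $7\ell_{t'}\le G_{t'}^2$. The defects cut $W_{t'}$ into at most $2\ell_{t'}/(\kappa G_{t'})$ pieces. So some gap overlaps $W_{t'}$ in length at least $\kappa G_{t'}/2\ge G_t/4$. If $z_t<n$, then $\ell_{t'}<n$ and this overlap is at most $g+1$. This gives both bounds.

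Under (A), with $\kappa=4\beta$, the gap just found has length $a\ge2\beta G_{t'}$. A gap that meets $W_t$ is either this gap or begins at most $a^2$ positions after it. Its length is thus at least $2G_{t'}\ge G_t$. Windows with $G_t=\lambda^2$ satisfy the requirement directly.

Under (B), a window inside $[0,d_s]$ with $G/2<G_t\le G$ contains at least $\ell_t/(2\beta G)\ge\ell_t/(4\beta G_t)$ defects, so it is dense. By induction, $G_t\le G$ whenever $z_t<d_s$. Later windows meet only the infinite gap. ∎

**Conventions for the upper bound.** By deleting further bits ourselves, we may assume that $q=c\lambda^{-1/3}$. The first and last bits of $x$ are found by majority vote over $O(\lambda)$ traces. We put $x_0=1-x_1$ and continue $x$ to the right by alternating forever. Traces of this continuation are simulated as needed.

Let $X_i$ be the position of the $i$th retained bit, with $X_0=0$. *Step* $i$ goes from $X_{i-1}$ to $X_i$ and *passes* the defects in $(X_{i-1},X_i]$. It skips $k_i=X_i-X_{i-1}-1$ bits, and the $k_i$ are independent with $\Pr(k_i=j)=(1-q)q^j$. Stopping times refer to this sequence.

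Write $k_i=\xi_i+2h_i$ with $\xi_i\in\{0,1\}$. Then $h_i$ is geometric with ratio $q^2$, and

$$\rho:=\mathbb E\xi_i=\frac q{1+q},\qquad \mu:=\mathbb Eh_i=\frac{q^2}{1-q^2},\qquad(1-q)(1+\rho+2\mu)=1.\tag{2.1}$$

We observe $\varepsilon_i=\mathbf 1[x_{X_i}=x_{X_{i-1}}]$. If step $i$ passes an even number of defects, then $\varepsilon_i=\xi_i$. Otherwise $\varepsilon_i=1-\xi_i$.

**Definition 2.3. (Coasting)** *To* coast *from step $\tau$ with estimate $u$ is to set $P_\tau=u$ and $P_i=P_{i-1}+1+2\mu+\varepsilon_i$ for $i>\tau$.*

Each increment of $P$ lies in $[1,3]$. The error $e_i=X_i-P_i$ satisfies

$$e_i-e_{i-1}=2(h_i-\mu)+(\xi_i-\varepsilon_i).\tag{2.2}$$

The first term is centered and has variance $O(q^2)$. The second vanishes unless the step passes a defect.

### 2.1 The Collective Alignment Algorithm

Put $M=\lceil20\lambda\rceil$ and $\delta=1/(600\kappa)$. With a scale $G\ge\lambda^2$ we associate

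$$\ell=G^2\lambda^{-1/3},\qquad b=\frac G{1000M},\qquad L=\frac\ell M,\qquad J=\frac LG=1000\,b\,\lambda^{-1/3}.$$

Thus $b\ge\lambda/21000$ and $J\to\infty$.

Suppose we coast from $(\tau,u)$ across an interval $K=[u,v)$. Split $K$ into $M$ equal parts $K_1,\dots,K_M$. *Block* $j$ consists of the steps $i$ with $P_{i-1}\in K_j$.

A *path* is a vector $a\in\mathbb Z^M$ with $|a_1|\le11M$ and $\sum_j|a_{j+1}-a_j|\le2M$. It proposes the correction $a_jb$ during block $j$. In round $t$, let $w(y)=1$ if $y$ is within $3b$ of a defect in $W_t$, and $w(y)=0$ otherwise. The *score* of a path is

$$Z(a)=\sum_{j=1}^M\ \sum_{i\in\text{block }j}w(P_{i-1}+a_jb)\,(\varepsilon_i-\rho).$$

> **Collective Alignment**
>
> Let $\tau_0=0$ and $u_0=0$. For $t=0,1,2,\dots$, using the scale $G=G_t$:
>
> 1. Coast from $(\tau_t,u_t)$ across $K=[u_t,z_{t+1})$. Let $\tau_{t+1}$ be the first step with $P_{\tau_{t+1}}\ge z_{t+1}$.
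> 2. If $W_t$ is sparse, put $u_{t+1}=P_{\tau_{t+1}}$.
> 3. If $W_t$ is dense, find a path $\hat a$ of maximum score and put $u_{t+1}=P_{\tau_{t+1}}+\hat a_Mb$.

The maximum is found by dynamic programming over $j$, $a_j$ and the variation used so far. Round $t$ uses only the defects up to $z_{t+1}$. Every path has $|a_j|b\le13G/1000$, so $|u_t-z_t|\le G_t/20$ holds for every trace.

## 3 Aligning a Single Trace

Throughout this section $x$ is $\kappa$-tame. We first bound the error made by coasting. Let $R_j$ be the largest amount by which $e_i$, during block $j$, differs from its value just before that block.

**Lemma 3.1.** *Let $\lambda^2\le G\le n$. Coast from a stopping time $\tau$ across an interval $K=[u,v)$ of length at most $7\ell$, determined by the first $\tau$ steps. Suppose that $|u-X_\tau|\le G/50$, and that the defects within distance $G$ of $K$ are at least $G/4$ apart. Given the first $\tau$ steps, the following hold with probability at least $1-2e^{-M}$.*

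*(i) Every step of every block has $X_i-X_{i-1}\le b$ and $|e_i|\le G/40$.*

*(ii) Each block passes at most $30J$ defects.*

*(iii) $\sum_jR_j\le\delta Mb$.*

*Proof.* There are at most $8n^2$ steps. Each is longer than $b$ with probability at most $q^{b-1}=n^{-\omega(1)}$. So, except with probability $e^{-M}$, none is.

Let $R'_j$ be defined like $R_j$, but counting only the terms $2(h_i-\mu)$ in (2.2). We show in Appendix A that

$$\Pr\Big(\sum_jR'_j>\delta Mb/2\Big)\le e^{-M}.\tag{3.1}$$

Assume that neither bad event occurs. At most $30MJ=o(G)$ defects lie within distance $G$ of $K$. While $|e_{i-1}|\le G/40$, step $i$ can pass only these defects. By (2.2) and induction on $i$,

$$|e_i|\le G/50+\delta Mb/2+30MJ\le G/40.$$

This proves (i). The defects passed in block $j$ therefore lie in an interval of length $7L+G$. There are at most $28J+5\le30J$ of them, which is (ii). Finally, $R_j\le R'_j+30J$ and $30J\le\delta b/2$, which gives (iii). ∎

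Neighboring windows have scales within a factor of two, and every window is much longer than its scale. By tameness, the separation hypothesis of Lemma 3.1 therefore holds in each round of the algorithm.

The next lemma is the self-correction step. Its error bound does not carry over the error present at the start of the round.

**Lemma 3.2.** *Let $z_t<n$, let $W_t$ be dense, and put $G=G_t$. Condition on the first $\tau_t$ steps, and suppose that $|u_t-X_{\tau_t}|\le G/100$. With probability at least $1-4e^{-M}$,*

$$|u_{t+1}-X_{\tau_{t+1}}|\le3G/1000.$$

*Proof.* Put $\Sigma=MJ/\kappa=\ell/(\kappa G)$. The window contains between $\Sigma$ and $MJ+1$ defects, and each is at distance at least $G$ from every other defect. Write

$$Z(a)=N(a)+S(a),$$

where $N(a)$ and $S(a)$ are obtained by replacing $\varepsilon_i-\rho$ in the score by $\xi_i-\rho$ and $\varepsilon_i-\xi_i$ respectively.

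*The noise is small on every path.* Fix $a$. The weight of step $i$ is determined by the earlier steps, so $N(a)$ is a sum of martingale differences bounded by 1.

Each defect gives weight 1 to at most $6b+1\le7b$ steps of a block. It does so in at most two blocks, since each $K_j$ is longer than $G$. The total conditional variance is therefore at most

$$V=15\,qbMJ\le cMJ^2/60,$$

where we used $qb=cJ/1000$. Freedman's inequality [7] states that such a sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2y/3))$. With $y=\Sigma/4$, this is at most

$$2\exp\Big(-\min\Big\{\frac{60M}{64c\kappa^2},\ \frac{3MJ}{16\kappa}\Big\}\Big)\le2e^{-5M}.$$

There are at most $(22M+1)\,2^M\binom{3M}{M}\le e^{3M}$ paths. So, except with probability $e^{-M}$,

$$|N(a)|\le\Sigma/4\quad\text{for all paths }a.\tag{3.2}$$

*Few defects are hidden by deletions.* Call a defect $d\in W_t$ with $d>X_{\tau_t}$ *spoiled* if position $d-1$ or $d$ is deleted. These events are independent, and each has probability at most $2q$. Since $q\to0$, the Chernoff bound shows that at most $\Sigma/20$ defects are spoiled, except with probability $e^{-\Sigma/20}\le e^{-M}$. A step that passes an unspoiled defect has $\varepsilon_i-\xi_i=1$.

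From now on assume this bound, (3.2), and the conclusions of Lemma 3.1. Each step then passes at most one defect, and only steps that pass a defect contribute to $S$.

*A defect cannot be matched to a different defect.* Let step $i$ of block $j$ pass $d$. For any path $a$,

$$|P_{i-1}+a_jb-d|\le G/40+b+13G/1000<G/20.$$

By the separation of the defects, the weight of this step is therefore 1 exactly when

$$d\in W_t\quad\text{and}\quad|P_{i-1}+a_jb-d|\le3b.\tag{3.3}$$

*The true path scores well.* Let $a^*_j$ be the integer nearest to $e/b$, where $e$ is the error just before block $j$. Then $|a_1^*|\le11M$ and

$$\sum_j|a^*_{j+1}-a^*_j|\le\sum_j(R_j/b+1)\le2M.$$

So $a^*$ is a path. Call block $j$ *calm* if $R_j\le b$. At most $\delta M$ blocks are not calm, and together they pass at most $30\delta MJ=\Sigma/20$ defects.

In a calm block, $|e_{i-1}-a_j^*b|\le3b/2$. Hence (3.3) holds for $a^*$ at every defect of $W_t$ passed there. All but at most two defects of $W_t$, one at each end, are passed during the round. Thus

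$$S(a^*)\ge(\Sigma-2-\Sigma/20)-2\cdot\Sigma/20>3\Sigma/4.$$

*The best path meets the true one.* Since $Z(\hat a)\ge Z(a^*)$, (3.2) gives $S(\hat a)>0$. So (3.3) holds for $\hat a$ at some step $i$ that passes a defect, say in block $j$. At that step $|e_{i-1}-\hat a_jb|\le4b$. From there to the end of the round, $e$ changes by at most $2\delta Mb$, and $\hat a$ changes by at most $2M$. Therefore

$$|X_{\tau_{t+1}}-u_{t+1}|=|e_{\tau_{t+1}}-\hat a_Mb|\le4b+2\delta Mb+2Mb\le3Mb=\frac{3G}{1000}.\qquad∎$$

**Theorem 3.1.** *For a $\kappa$-tame string and $q=c\lambda^{-1/3}$, with probability at least $1-4n^{-19}$, Collective Alignment satisfies $|u_t-X_{\tau_t}|\le G_t/100$ for every $t$ with $z_t<n$.*

*Proof.* The bound holds at $t=0$. Suppose it holds at $t$. If $W_t$ is dense, Lemma 3.2 gives a new error of at most $3G_t/1000\le G_{t+1}/100$. If $W_t$ is sparse, Lemma 3.1 gives a new error of at most $G_t/100+\delta Mb\le2G_t/100=G_{t+1}/100$. There are at most $n$ rounds, and each fails with probability at most $4n^{-20}$. ∎

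## 4 Reconstructing Tame Strings

We recover $x$ from left to right. Suppose $x_1,\dots,x_{d-1}$ are known, and let $d\in W_t$ and $G=G_t$. We must decide whether $d$ is a defect. By tameness, the answer is no unless

$$d\ge G\quad\text{and there is no defect in }(d-G,d).\tag{4.1}$$

Assume (4.1), and let $d'$ be the first defect at or after $d$, possibly $\infty$.

On each trace, run Collective Alignment up to $(\tau,u)=(\tau_{t-1},u_{t-1})$, taking $(\tau,u)=(0,0)$ if $t=0$. This uses only known defects. Then coast without further corrections, and compute

$$Y_0=\sum_{i>\tau}\mathbf 1\big[|P_{i-1}-d|\le G/20\big]\,(\varepsilon_i-\rho),$$

$$Y_1=\sum_{i>\tau}\mathbf 1\big[|P_{i-1}-d|\le G/4\big]\,(P_{i-1}-d)\,(\varepsilon_i-\rho).$$

The first statistic detects a nearby defect, and the second locates it.

The alignment may have a bias much larger than one position. That bias depends only on the known prefix, so we can measure it. Let $\mathcal A$ be the event $X_\tau\le d-G$. On $\mathcal A$, for $r\ge X_\tau$, let $P(r)$ be the value of $P_i$ at the last step with $X_i\le r$. Put

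$$B=\mathbb E\big[(P(d-1)-d)\,\mathbf 1_{\mathcal A}\big],\qquad\theta=\frac{1-q}{1+q}.$$

The variable defining $B$ is $O(n)$ in absolute value, and it depends only on the deletions in $x_1,\dots,x_{d-1}$. So $n^3$ simulated traces of this prefix give an estimate $\hat B$ with $|\hat B-B|\le1/20$, except with probability $e^{-\Omega(n)}$.

**Lemma 4.1.** *Under (4.1), the following hold uniformly in $x$ and $d$.*

*(i) If $d'=d$, then $\mathbb EY_0=1-o(1)$. If $d'>d+G/10$, then $\mathbb EY_0=o(1)$.*

*(ii) If $d'\le d+G/10$, then $\mathbb EY_1=\theta^2(B+d'-d)+o(1)$.*

*(iii) Both statistics are at most $G^2$ in absolute value and have second moment $O(G^3)$.*

*Proof.* Apply Theorem 3.1, and then Lemma 3.1 with $K=[u,d+G/2)$. The lemma applies for three reasons:

- The initial error is at most $G_{t-1}/100\le G/50$, and it is zero if $t=0$.
- The length of $K$ is at most $5\ell+G$.
- Every defect within distance $G$ of $K$ lies in $W_{t-2}\cup\dots\cup W_{t+1}$, and these windows have scale at least $G/4$.

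We obtain a *good event* of probability at least $1-n^{-18}$. On it $\mathcal A$ holds, and any step across $K$ that passes a defect has $P_{i-1}$ within $G/30$ of that defect.

Split $\varepsilon_i-\rho=(\xi_i-\rho)+(\varepsilon_i-\xi_i)$ in both statistics. The first part gives a martingale sum of mean zero. It has at most $G$ terms, each at most $G/4$ in absolute value, so its second moment is $O(G^3)$. Call the second part the *signal*. On the good event the signal has $O(1)$ nonzero terms. Off the good event it is at most $G^2\le n^2$ in absolute value. This proves (iii).

If $d'$ is finite, let $\zeta=(-1)^{k_i}$, where $i$ is the step that passes $d'$. On the good event:

- The signal of $Y_0$ is $\zeta$ if $d'=d$, and is $0$ if $d'>d+G/10$.
- If $d'\le d+G/10$, the signal of $Y_1$ is $(P(d'-1)-d)\,\zeta$.

Here we use that the defect before $d'$, if any, is at most $d-G$, and that the one after $d'$ is at least $d'+G/2$. Off the good event, these expressions change the means by $o(1)$. Since $\zeta=1$ with probability at least $1-2q$, part (i) follows.

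For (ii), condition on the first $\tau$ steps and assume $\mathcal A$. Positions after $X_\tau$ are then deleted independently. The sign $\zeta$ is the product of two parity signs: that of the run of deletions ending at $d'-1$, and that of the run starting at $d'$. The two runs are independent and geometric, except that the first is truncated at $X_\tau$. Hence

$$\mathbb E\zeta=\theta^2+O(q^{G-1}).\tag{4.2}$$

Write $P(r)=u+\sum_{X_\tau<r'\le r}\gamma_{r'}$. Here $\gamma_{r'}=0$ if $r'$ is deleted, and otherwise $\gamma_{r'}$ is the increment of $P$ at the step that ends at $r'$. Thus $0\le\gamma_r\le3$, and $\gamma_r$ depends only on deletions at positions up to $r$.

Resample the deletions in $(X_\tau,r]$ to obtain a copy $\zeta'$ of $\zeta$ that is independent of $\gamma_r$. For $r\le d'-2$, the two signs can differ only if all of $r+1,\dots,d'-1$ are deleted. For $r=d'-1$, they differ with probability at most $2q$. Since $|\mathrm{Cov}(\gamma_r,\zeta)|\le6\Pr(\zeta\ne\zeta')$,

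$$|\mathrm{Cov}(P(d'-1),\zeta)|\le12q+6\sum_{j\ge1}q^j\le20q.\tag{4.3}$$

For $d\le r<d'$, a step ending at $r$ passes a defect or starts at $X_\tau$ only if the preceding $G-1$ positions are all deleted. So (2.1) gives $\mathbb E\gamma_r=1+O(q^{G-1})$, and therefore

$$\mathbb EP(d'-1)=\mathbb EP(d-1)+(d'-d)+o(1).\tag{4.4}$$

Combining (4.2)–(4.4), and using $nq^{G-1}=o(1)$, we get

$$\mathbb E[(P(d'-1)-d)\zeta]=\theta^2\big(\mathbb E[P(d-1)-d]+d'-d\big)+o(1).$$

Averaging over the first $\tau$ steps on $\mathcal A$ proves (ii). ∎

*Proof of Theorem 1.1.* Let $G_*\ge\lambda^2$ be an upper bound on the scales $G_t$ with $z_t<n$. Draw $CG_*^3\lambda$ traces, for a sufficiently large constant $C$. For $d=2,\dots,n$ in turn, let $\bar Y_0$ and $\bar Y_1$ be the averages of the two statistics over these traces. Declare $d$ a defect exactly when (4.1) holds and

$$\bar Y_0\ge\tfrac12\qquad\text{and}\qquad\theta^{-2}\bar Y_1-\hat B\le\tfrac12.$$

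Consider the statistics defined by the true prefixes of $x$. By Lemma 4.1(iii) and Bernstein's inequality, each average is within $1/20$ of its mean, except with probability $n^{-3}$. With probability at least $1-1/n$, all these averages, all the estimates $\hat B$, and the two initial majority votes are accurate.

On this event we argue by induction on $d$, so the prefix used is the true one. If $d$ is a defect, it passes every test by Lemma 4.1. Suppose instead that $d$ is not a defect but satisfies (4.1) and $\bar Y_0\ge1/2$. Then $d<d'\le d+G/10$ by part (i), and the last test fails by part (ii). Every decision is therefore correct.

Lemma 2.1 allows $G_*=2\sqrt n\,\lambda^{1/6}$, which gives $O((n\log n)^{3/2})$ traces. A tame string has an alternating substring of length at least $\lambda^2-1$, so the lemma also allows $G_*=O(g)$. Every operation takes polynomial time. ∎

### 4.1 Lower bounds

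*Proof of Theorem 1.2, part 1.* We use Chase's pair [5], with a decomposition into blocks in the manner of [8] and a truncation of the likelihood as in [5, 11]. Let $k=\lfloor(n-3)/4\rfloor$ and

$$x=(01)^k\,1\,(01)^{k+1},\qquad y=(01)^{k+1}\,1\,(01)^k.$$

Pad both to length $n$ by alternating. Both strings are tame, since their only finite gap is longer than every scale that meets it. Common padding cannot help to distinguish them.

Give the observer the list of nonempty outputs of the blocks $01$ and of the middle block $1$. Also reveal whether the middle block was deleted. If it was, the two laws agree. Otherwise, condition on the number $E$ of empty blocks $01$, which has the same law for both strings. Put $\sigma=q\sqrt k$. Then $\sigma^2\le E\le3\sigma^2$, except with probability $e^{-\Omega(\sigma^2)}$.

The middle output is preceded by exactly $k-j$ other outputs with probability

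$$w_j=\frac{\binom kj\binom{k+1}{E-j}}{\binom{2k+1}E}\ \text{ under }x,\qquad w'_j=\frac{\binom{k+1}{j+1}\binom k{E-j-1}}{\binom{2k+1}E}\ \text{ under }y.$$

These hypergeometric laws have maximum $O(1/\sigma)$. They give mass $e^{-\Omega(\lambda^2)}$ to the set $|j-E/2|>\sigma\lambda$. Outside that set, $w'_j/w_j=(E-j)/(j+1)=1+O(\lambda/\sigma)$. Hence $\sum_j(w_j-w_j')^2=O(\lambda^2/\sigma^3)$.

Take as reference law a list of independent nonempty outputs of $01$. Each such output equals $1$ with probability $\rho$. The two densities are $f=\sum w_jF_j$ and $f'=\sum w'_jF_j$, where the $F_j$ are independent $\mathrm{Bernoulli}(\rho)$ variables divided by $\rho$. Thus

$$\mathbb E\big(\sqrt f-\sqrt{f'}\big)^2\le2\,\mathbb E(f-f')^2+\frac2\rho\Pr\big(f<\tfrac12\big)\le\frac2\rho\sum_j(w_j-w'_j)^2+\frac2\rho e^{-\Omega(\rho\sigma)},$$

by the Chernoff bound for the lower tail. The squared Hellinger distance is therefore $O(\lambda^2q^{-4}n^{-3/2})$. Distinguishing $x$ from $y$ requires a number of traces proportional to its reciprocal. ∎

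*Proof of Theorem 1.2, part 2.* Here we rely on the form of the strings built in [11], as well as on its theorem. Suppose $q^3\log n\to\infty$, and fix $c'<1/(4\log2)$. That paper constructs two distinct strings of a common length in $[n/2,n]$ that cannot be distinguished with fewer than $n^{c'\log(q^3\log n)}$ traces. Before any final padding, they are obtained by repeated concatenation from the three blocks

$$V_a=(01)^{\lfloor m/2\rfloor+a-1}\,1\,(01)^{m-\lfloor m/2\rfloor-a},\qquad a\in\{-1,0,1\},$$

where $\exp((\log n)^{\Omega(1)})\le m\le n^{o(1)}$.

Pad both strings to length $n$ with copies of $V_0$ and an alternating tail shorter than $2m$. Each block contains one defect, and no defect arises between blocks. The first gap has length $m+O(1)$, and all other finite gaps have length $2m+O(1)$. Condition (A) of Lemma 2.1 holds for every $\beta\ge2$. So both strings are $\kappa$-tame for every fixed $\kappa\ge8$, and their alternating substrings have length $O(m)=n^{o(1)}$. ∎

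## A Proof of Inequality (3.1)

For $|v|\le2$, the second derivative of $\log\mathbb Ee^{v(h_i-\mu)}$ is

$$\frac{q^2e^v}{(1-q^2e^v)^2}\le9q^2.$$

Hence $\mathbb E\exp(\pm2y(h_i-\mu))\le\exp(18q^2y^2)$ for $0\le y\le1$. Take $y=10/(\delta b)$, which is at most 1 for large $n$.

A block begins at a stopping time and has at most $8L$ steps. Since $L=10^6Mb^2\lambda^{-1/3}$, $q=c\lambda^{-1/3}$ and $M\le21\lambda$,

$$8L\cdot18q^2y^2=\frac{14400\cdot10^6\,c^2M}{\delta^2\lambda}\le1.$$

Let $H_r$ be the sum of $2(h_i-\mu)$ over the first $r$ steps from the start of block $j$. Apply Doob's $L^2$ inequality to the submartingales $\exp(\pm yH_r/2)$ for $r\le8L$. Conditionally on all earlier steps,

$$\mathbb Ee^{yR'_j}\le\sum_\pm\mathbb E\max_re^{\pm yH_r}\le8e.$$

Iterating over the blocks gives $\mathbb E\exp(y\sum_jR'_j)\le(8e)^M$. By Markov's inequality,

$$\Pr\Big(\sum_jR'_j>\delta Mb/2\Big)\le(8e)^Me^{-5M}\le e^{-M}.\qquad∎$$
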